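\documentclass[11pt]{article}
\usepackage[in]{fullpage}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ER}{\mathrm{ER}}
\newcommand{\hER}{\widehat{\mathrm{ER}}}
\newcommand{\TV}{\mathrm{TV}^{(1)}}
\newcommand{\len}{\mathrm{len}}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

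\begin{document}

\title{When Does Flatness Imply Generalization for Logistic Loss?\\ Optimal Rates and a Sharp Dichotomy in Two-Layer ReLU Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study flat two-layer ReLU networks of arbitrary width under logistic loss with noisy labels. For univariate inputs, Qiao and Wang proved an interior excess risk bound of order $n^{-2/5}$ for well-fitted flat networks that are bounded and already known to be consistent. We improve the rate to $n^{-4/5}$, show that it is minimax optimal, and determine what is needed in place of these two assumptions. On a regular design, every well-fitted flat network either attains the optimal rate or memorizes a constant fraction of the sample with margin at least $\log(\eta n^2\log n)-O(1)$, where $\eta\le1$ is the step size. The second case cannot occur at a stationary point, so stable minima need neither assumption. It is also excluded by an excess risk below $c\log n$, or by a parameter norm below $cn\sqrt{\log n}$. All three thresholds are sharp. In dimension $d$ we prove a similar dichotomy, with rate $\widetilde O(n^{-(d+3)/(2d+3)})$ and critical margin $(\frac{d+3}{2d}+o(1))\log n$.
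\end{abstract}

\tableofcontents

\section{Introduction}

Gradient descent with step size $\eta$ can settle stably at a smooth minimum only if the top Hessian eigenvalue there is at most $2/\eta$ \cite{WME}. In practice, training tends to keep the curvature near this level \cite{Cohen}. For univariate two-layer ReLU networks with square loss, such a curvature bound controls a weighted total variation of the derivative of the network \cite{MMS}, and this prevents overfitting \cite{QZSSW}.

Logistic loss is harder, because its curvature vanishes at confident predictions. Qiao and Wang \cite{QW} showed that a network can memorize arbitrary labels and still be as flat as one likes. Their main positive result \cite[Theorem 3.7 and Corollary 3.3]{QW} bounds the excess risk on an interior interval by $O(n^{-2/5})$. It applies to flat networks that fit the data on that interval as well as the truth does, under two more hypotheses. The output must be bounded by a constant, and the excess risk must be known in advance to vanish, for instance through a bound $\|\theta\|_2=O(n^{1-\alpha})$. This leaves open the correct rate, and whether flatness can establish generalization without a prior consistency guarantee.

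\noindent\textbf{Our contributions.} We answer both questions.
\begin{enumerate}[leftmargin=*]
\item We prove the rate $\eta^{-2/5}n^{-4/5}$, the square of the rate in \cite{QW}, and a matching minimax lower bound (Theorem~\ref{thm:minimax}). The faster rate already holds under the hypotheses of \cite{QW} (Proposition~\ref{prop:same}).
\item Our main result is a dichotomy (Theorem~\ref{thm:main}). A flat network obeys an oracle inequality with the optimal rate, unless it memorizes one end of the sample with margin about $\log(\eta n^2\log n)$. This yields sharp sufficient conditions on the outputs, on the parameter norm and on the excess risk. Any one of them is enough (Corollary~\ref{cor:main}).
\item A flat stationary point cannot memorize in this way. Stable minima of the logistic loss therefore obey the oracle inequality with no assumption on their size or risk. After clipping they obey one on the whole domain (Theorem~\ref{thm:global}).
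\item The dichotomy extends to every input dimension, with the exact leading constant of the critical margin (Theorem~\ref{thm:multi}).
\end{enumerate}

\noindent\textbf{Technical Novelty.} We start from the observation of \cite{QW} that flatness constrains a network between its uncertain predictions. We use it in reverse, and repeatedly. Moderate confidence on noisy labels forces many oscillations. Flatness then forces very high confidence further out, which forces larger oscillations. Two rounds reach the exact threshold. The second new ingredient concerns stationarity. A network can memorize one end of the sample with outward-facing neurons, which the remaining data do not see. We show that at a stationary point, fitting alternating labels takes large neurons of \emph{both} orientations, and the inward-facing ones destroy flatness.

\subsection{Disclaimers and Limitations}
We analyze flat parameters and do not prove that gradient descent finds them. A stable minimum can underfit, so our bounds contain the training loss relative to the truth. This term is nonpositive under the ``optimized'' hypothesis of \cite{QW}. We do not prove that an optimized stationary point always exists. The dichotomy requires a regular design, which Proposition~\ref{prop:same} does not. Constants are not optimized, and they deteriorate quickly as the true logit grows or the interval approaches the boundary. The results on stationary points are univariate, and we do not claim that the whole-domain rate is optimal. We report no experiments.

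\subsection{Related Work}
\noindent\textbf{Minima stability.} The function-space analysis of stability is due to \cite{MMS}, and \cite{Nacson} extends it to multivariate inputs. For square loss, \cite{QZSSW} obtains the interior rate $\widetilde O(n^{-4/5})$. The papers \cite{LQWP,LCPW} treat multivariate inputs by separating an interior region from a boundary layer, a device we also use. The closest work is \cite{QW}. Our Lemma~\ref{lem:flat} is a variant of \cite[Lemma 4]{MMS} and \cite[Theorem 3.5]{QW}.

\noindent\textbf{Flatness and interpolation.} Rescaling can make a good network sharp \cite{Dinh}, while the flattest square-loss interpolators of certain multi-index models generalize at low noise \cite{VTM}. Logistic training on separable data drives the parameters to infinity \cite{Soudry}. Univariate classifiers that interpolate or have minimal norm are studied in \cite{KYS,Drabik}. Our stationary points are finite and unregularized.

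\noindent\textbf{Estimation under variation constraints.} The rate $n^{-4/5}$ is classical for regression with an explicit total variation penalty \cite{MvdG}, and \cite{PN} gives its multivariate counterpart. Penalized likelihood versions appear in \cite{vdG,SBSM}. In particular, \cite{vdG} avoids assuming a bounded estimator when the variation of the logit itself is penalized. Our fast-rate lemma uses the adaptive partitions of \cite{BS} and a count of trees as in \cite{Donoho}. The main difficulty here is that no variation constraint is given.

\section{Problem Setup}\label{sec:setup}

\noindent\textbf{Network and data.} Let $\phi(t)=\max\{t,0\}$ and $\sigma(t)=1/(1+e^{-t})$. We consider
\[
f(x)=f_\theta(x)=\sum_{j=1}^k a_j\phi(w_jx+b_j)+b_0,
\]
where the width $k$ is arbitrary and $\theta$ collects all parameters. The inputs are $-1\le x_1<\dots<x_n\le1$. Given the inputs, the labels $y_i\in\{-1,1\}$ are independent with $\P(y_i=1)=\sigma(f_0(x_i))$. The \emph{margin} of point $i$ is $y_if(x_i)$, its loss is $\ell_i(f)=\log(1+e^{-y_if(x_i)})$, and the training loss is $\cL(f)=\frac1n\sum_i\ell_i(f)$. Write $\TV(g)=|g''|((-1,1))$, where $g''$ is the distributional derivative, and $\mathrm{BV}^{(1)}(B,V)=\{g:\|g\|_\infty\le B,\ \TV(g)\le V\}$.

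\noindent\textbf{Excess risk.} A \emph{block} is a set of consecutive indices. For a set $I$ of $n_I$ indices define
\[
\hER_I(f)=\frac1{n_I}\sum_{i\in I}\big(\ell_i(f)-\ell_i(f_0)\big).
\]
The excess risk $\ER_I(f)$ is the expectation of this quantity over fresh labels, with $f$ held fixed. It is the quantity bounded in \cite{QW}. We call $f$ \emph{optimized on $I$} if $\hER_I(f)\le0$, and we omit the subscript when $I=[n]=\{1,\dots,n\}$.

\noindent\textbf{Flat and stationary points.} Following \cite{QW}, let $\cF(\eta,\cD)$ be the set of $\theta$ at which the loss on the dataset $\cD$ is twice differentiable with $\lambda_{\max}(\nabla^2\cL)\le2/\eta$. We work with a larger set, which also allows kinks at data points. An \emph{activation choice} is an array $s_{ij}\in[0,1]$ that equals $\phi'(w_jx_i+b_j)$ whenever $w_jx_i+b_j\ne0$. Let $\nabla_i$ be the gradient of $\theta\mapsto f_\theta(x_i)$ computed with $s_{ij}$ in place of $\phi'$, and put
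\[
r_i=\sigma(f(x_i))-\frac{1+y_i}2,\qquad H=\frac1n\sum_i\sigma'(f(x_i))\nabla_i\nabla_i^{T},\qquad S=\frac2\eta+2 .
\]

\begin{definition}
A parameter $\theta$ is \emph{flat} if $\lambda_{\max}(H)\le S$ for some activation choice. It is \emph{stationary} if $\sum_ir_i\nabla_i=0$ for some activation choice.
\end{definition}

Every element of $\cF(\eta,\cD)$ is flat, and every local minimum is stationary (Lemma~\ref{lem:defs}). So the linearly stable minima of \cite{WME,MMS,QW} are flat and stationary.

\noindent\textbf{Standing assumptions.} Fix $B_0,C_0>0$, $\rho\ge1$ and $\tau\in(0,1/4]$. Positive constants $c,C,c_0,C_1,\dots$ depend only on these four numbers unless stated otherwise. The constant $c_0$ is chosen last and is sufficiently small. Let $\delta\in(0,1/3)$ and
\[
\Lambda=\log(n/\delta),\qquad \gamma_n=\log\frac{n^2\log n}{S},\qquad I^\tau=\{i:\tau n<i\le(1-\tau)n\}.
\]

\begin{assumption}\label{ass}
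We have $f_0\in\mathrm{BV}^{(1)}(B_0,C_0S)$ and $S\Lambda\le c_0n$. The design is \emph{regular}:
\[
\frac{j-i}{\rho n}\le x_j-x_i\le\frac{\rho(j-i)}n\qquad\text{whenever } j-i\ge\Lambda .
\]
\end{assumption}

The condition on $f_0$ has the same form as in \cite{QW}. The second condition allows step sizes down to order $\Lambda/n$, and it forces $n$ to be large. Equispaced inputs are regular. With probability $1-\delta$, so are i.i.d.\ inputs whose density is bounded above and below (Lemma~\ref{lem:design}). Assumption~\ref{ass} is in force except in Proposition~\ref{prop:same} and Theorem~\ref{thm:multi}.

\section{Main Results}

Section~\ref{sec:neg} gives two ways to overfit. Section~\ref{sec:main} shows that the first is essentially the only one available to a flat network. The remaining subsections treat the whole domain, the lower bound and multivariate inputs.

\subsection{Neither flatness nor minimality suffices alone}\label{sec:neg}

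\begin{theorem}\label{thm:neg}
Let the inputs be equispaced.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item If $\eta\le1$, then for any labels there is $\theta\in\cF(\eta,\cD)$ with all margins equal to $\gamma_n+C$ and with $\|\theta\|_2\le Cn\sqrt{\log n}$. On every block $I$ it is optimized, and $c\log n\le\ER_I(f_\theta)\le C\log n$.
\item If $f_0=0$, then with probability tending to one there is a smooth local minimum $\theta$ of $\cL$ with $\hER(f_\theta)\le-c$ and $\ER(f_\theta)\ge c$.
\end{enumerate}
\end{theorem}

Part (a) is the example of \cite[Theorem 3.1]{QW} at a particular margin. We record it because it is the extremal case below. Both parts are proved in Appendix~\ref{app:neg}.

\subsection{Flat networks either generalize or memorize}\label{sec:main}

\begin{theorem}[Dichotomy]\label{thm:main}
With probability at least $1-\delta$, every flat $\theta$ of any width with $\cL(f_\theta)\le1$ satisfies at least one of the following.
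\begin{itemize}[leftmargin=2.5em]
\item[\textup{(G)}] For every block $I\subset I^\tau$ with $n_I\ge C\Lambda$,
\begin{equation}\label{eq:G}
\ER_I(f_\theta)\le2\,\hER_I(f_\theta)+C\left(\frac{S^{2/5}}{n_I^{4/5}}+\frac{\Lambda}{n_I}\right).
\end{equation}
\item[\textup{(M)}] With $N=\lfloor\tau n/32\rfloor$, at least $99\%$ of the first $N$ points, or of the last $N$ points, have margin at least $\gamma_n-C$. In addition $\|\theta\|_2\ge cn\sqrt{\log n}$, $\ER(f_\theta)\ge c\log n$, and $\theta$ is not stationary.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. The condition $\cL\le1$ is mild, since the zero network has loss $\log2$. It is automatic at stationary points (Lemma~\ref{lem:mass}). Negating one conclusion of (M) at a time gives the following.

\begin{corollary}\label{cor:main}
With probability at least $1-\delta$, statement \textup{(G)} holds for every flat stationary point. It also holds for every flat $\theta$ with $\cL(f_\theta)\le1$ that satisfies \emph{any one} of
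\[
\text{\textup{(i)} }\max_i|f_\theta(x_i)|\le\gamma_n-C,\qquad
\text{\textup{(ii)} }\|\theta\|_2\le cn\sqrt{\log n},\qquad
\text{\textup{(iii)} }\ER(f_\theta)\le c\log n .
\]
If such a network is optimized on $I^\tau$ and $\Lambda\le n^{1/5}$, then $\ER_{I^\tau}(f_\theta)\le CS^{2/5}n^{-4/5}$.
\end{corollary}

\noindent\textbf{Sharpness of the conditions.} By Theorem~\ref{thm:neg}(a), for $\eta\le1$ condition (i) cannot be relaxed by more than an additive constant, nor (ii) or (iii) by more than a constant factor. The hypotheses are also satisfiable. The linear interpolant of the values $f_0(x_i)$, written with $|a_j|=|w_j|$, has the same losses as $f_0$ and has $\|\nabla_i\|^2=O(1+B_0+\TV(f_0))$. It is flat as soon as $S$ exceeds this bound.

\noindent\textbf{Comparison with \cite{QW}.} That paper assumes a constant bound on the output \emph{together with} $\ER\to0$ or $\|\theta\|_2=O(n^{1-\alpha})$. Corollary~\ref{cor:main} needs a weaker form of just one of these conditions, and none of them at a stable minimum. Under (iii), flatness turns a \emph{diverging} risk bound into the optimal one. The bound also transfers to fresh inputs (Remark~\ref{rem:test}), and exact stationarity can be relaxed (Remark~\ref{rem:near}). If the hypotheses of \cite{QW} are kept, the design may be arbitrary.

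\begin{proposition}\label{prop:same}
Assume the hypotheses of \cite[Theorem 3.7]{QW}, with inputs in $[-x_{\max},x_{\max}]$, output bound $B$, and weight function at least $c_h$ on the interval. Let $I$ index the inputs in that interval and put $V=c_h^{-1}(1/\eta+x_{\max}(1+B))$. With probability at least $1-\delta$,
\[
\ER_I(f_\theta)\le C_B\left(\frac{(x_{\max}V)^{2/5}}{n_I^{4/5}}+\frac{\log(2/\delta)}{n_I}\right),
\]
where $C_B$ depends only on $B$.
\end{proposition}

The proof is in Appendix~\ref{app:fast}.

\subsection{Stable minima on the whole domain}

At stationary points we can drop the interior restriction and use only the global training loss. Let $\bar f$ be $f$ clipped to $[-B_0,B_0]$. Clipping does not change the predicted class.

\begin{theorem}\label{thm:global}
With probability at least $1-\delta$, every flat stationary point satisfies
\[
\ER(\bar f_\theta)\le2\big(\cL(f_\theta)-\cL(f_0)\big)+C\left(\frac{S\Lambda^2}{n^2}\right)^{1/3}.
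\]
\end{theorem}

The proof is in Appendix~\ref{app:global}. Since the left side is nonnegative, for fixed $\eta$ no stable minimum has training loss more than $\widetilde O(n^{-2/3})$ below that of the truth. By Theorem~\ref{thm:neg}, neither flatness nor stationarity can be omitted.

\subsection{The rate is minimax optimal}

\begin{theorem}\label{thm:minimax}
If $\Lambda\le\sqrt n$, then every estimator $\hat f$ satisfies
\[
\sup_{f_0\in\mathrm{BV}^{(1)}(B_0,C_0S)}\E\,\ER_{I^\tau}(\hat f)\ge cS^{2/5}n^{-4/5}.
\]
\end{theorem}

The proof, in Appendix~\ref{app:neg}, is the standard hypercube argument. Thus Corollary~\ref{cor:main} is optimal in both $n$ and $\eta$, with no logarithmic loss. The rate $n^{-2/5}$, described as near optimal in \cite{QW}, is the square root of the minimax excess risk.

\subsection{Multivariate inputs}

Now let $x_i,w_j\in\R^d$, with the same definition of flatness. Let $\cV(V)$ be the uniform closure, on the unit ball, of the finite sums $\sum_j\zeta_j\phi(v_j\cdot x-t_j)$ with $\|v_j\|=1$, $|t_j|\le1$ and $\sum_j|\zeta_j|\le V$. Put $\beta=\frac{d+3}{2d}$.

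\begin{theorem}\label{thm:multi}
Fix $d\ge2$, $\eta>0$, $R\in(0,1)$ and $f_0\in\cV(V_0)$. Let the $x_i$ be i.i.d.\ uniform on the unit ball, and let $I=\{i:\|x_i\|\le R\}$. The following hold with probability tending to one, with constants depending on $d,\eta,R,V_0$.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item For every flat $\theta$ with $\cL(f_\theta)\le1$, either
\[
\ER_I(f_\theta)\le2\,\hER_I(f_\theta)+C\left(\frac{\log n}n\right)^{\frac{d+3}{2d+3}},
\]
or some ball contains at least $cn$ inputs, $99\%$ of which have margin at least $\beta\log(n/\log n)-C$.
\item There is $\theta\in\cF(\eta,\cD)$ with $\sup_{\|x\|\le1}|f_\theta(x)|\le\beta\log n+C\log\log n$, $\cL(f_\theta)=o(1)$ and $\ER_I(f_\theta)\ge c\log n$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:multi}. Flatness therefore prevents interior overfitting when the outputs are at most $(\beta-\epsilon)\log n$, and fails to do so at $(\beta+\epsilon)\log n$. The exponent in (a) is the minimax exponent for regression over this class \cite{PN}. At $d=1$ the formulas give the rate $n^{-4/5}$ and the margin $2\log n$ found above.

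\section{Conclusion}
Under logistic loss, a flat network can overfit in the interior only by memorizing a constant fraction of the sample with logarithmically large margin. Below that margin it obeys an oracle inequality with the minimax rate, up to logarithms when $d\ge2$. In one dimension the memorizing flat networks are never stationary, so stable minima do not overfit. Whether stationarity has the same effect in higher dimensions remains open.

\appendix

\section{Technical Lemmas}

\subsection{Notation and properties of the loss}
For a block $J=\{p,\dots,q\}$, its \emph{hull} is $[x_p,x_q]$, and
\[
\len(J)=x_q-x_p,\qquad V_J(g)=|g''|((x_p,x_q)),\qquad W_J(g)=\len(J)\,V_J(g).
\]
Put $\zeta_j=a_j\|w_j\|$. In one dimension, a neuron with $\zeta_j\ne0$ has the \emph{knot} $t_j=-b_j/w_j$. It is \emph{right-facing} if $w_j>0$ and \emph{left-facing} if $w_j<0$. Since $\phi(-t)=\phi(t)-t$,
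\begin{equation}\label{eq:rep}
f(x)=\text{an affine function}+\sum_{j:\zeta_j\ne0}\zeta_j\phi(x-t_j).
\end{equation}

Let $\psi(t)=\log(1+e^t)$ and $D(a,b)=\psi(b)-\psi(a)-\sigma(a)(b-a)$. This is the Kullback--Leibler divergence between the label distributions with logits $a$ and $b$. Put $D_i(f)=D(f_0(x_i),f(x_i))$ and $\xi_i=\frac{1+y_i}2-\sigma(f_0(x_i))$. The $\xi_i$ are independent and centered, and each takes values in an interval of length one. With $g=f-f_0$,
\begin{equation}\label{eq:basic}
\ell_i(f)-\ell_i(f_0)=D_i(f)-\xi_ig(x_i),\qquad n_I\,\ER_I(f)=\sum_{i\in I}D_i(f).
\end{equation}
Integrating $\sigma'(a+s)\ge\sigma'(a)e^{-|s|}$ twice gives $D(a,a+z)\ge\sigma'(a)(e^{-|z|}+|z|-1)$. Using also $\sigma'\le1/4$ and $0<\sigma<1$, we get for $|a|\le B_0$
\begin{equation}\label{eq:huber}
\kappa_0\min\{z^2,|z|\}\le D(a,a+z)\le\min\{z^2/8,|z|\},\qquad\kappa_0=\sigma'(B_0)/e .
\end{equation}

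\subsection{Flatness and uncertainty}
The \emph{uncertainty} of $f$ on $A\subset[n]$ is
\[
\mu(A)=\frac1n\sum_{i\in A}\sigma'(f(x_i)).
\]
The next three lemmas hold in any dimension, for inputs in the unit ball.

\begin{lemma}\label{lem:defs}
Every $\theta\in\cF(\eta,\cD)$ is flat. Every Clarke stationary point of $\cL$, and hence every local minimum, is stationary.
\end{lemma}
\begin{proof}
The preactivations are nonzero linear forms in the parameters. So near $\theta$ their signs are constant on some open cone with apex $\theta$, and these signs define an activation choice. Freezing that choice gives a smooth loss that agrees with $\cL$ on the cone near $\theta$. The two therefore have the same Hessian at $\theta$, namely $H+\frac1n\sum_ir_i\nabla_\theta^2f(x_i)$. The matrix $\nabla_\theta^2f(x_i)$ is block diagonal over neurons, and it only couples $a_j$ with $(w_j,b_j)$, through the vector $s_{ij}(x_i,1)$. Its norm is at most $\sqrt2$. As $|r_i|\le1$, we obtain $\lambda_{\max}(H)\le2/\eta+\sqrt2\le S$.

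The Clarke subdifferential is the convex hull of limits of gradients at points with no zero preactivation. Each limit is $\frac1n\sum_ir_i\nabla_i$ for some activation choice. This expression is affine in $(s_{ij})$, and the activation choices form a convex set.
\end{proof}

\begin{lemma}\label{lem:flat}
Let $\theta$ be flat, $A\subset[n]$ and $\Delta>0$. Let $\mathcal N$ be a set of neurons with $w_j\cdot x_i+b_j\ge\Delta\|w_j\|>0$ for all $i\in A$. Then $2\Delta\,\mu(A)\sum_{j\in\mathcal N}|\zeta_j|\le S$.
\end{lemma}
\begin{proof}
Let $z=\frac1n\sum_{i\in A}\sigma'(f(x_i))\nabla_i$. For a unit vector $v$, Cauchy--Schwarz gives $\langle v,z\rangle^2\le\mu(A)\,v^THv$. Hence $\|z\|^2\le S\mu(A)$. For $j\in\mathcal N$, the $b_j$-coordinate of $z$ equals $a_j\mu(A)$, and the $a_j$-coordinate is at least $\Delta\|w_j\|\mu(A)$. Thus
\[
\|z\|^2\ge\mu(A)^2\sum_{j\in\mathcal N}\big(a_j^2+\Delta^2\|w_j\|^2\big)\ge2\Delta\,\mu(A)^2\sum_{j\in\mathcal N}|\zeta_j| .\qedhere
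\]
\end{proof}

\begin{lemma}\label{lem:count}
Let $\gamma>0$. At most $4e^\gamma n\mu(A)$ points of $A$ have $|f(x_i)|\le\gamma$. If $\cL(f)\le1$, at most $n(4e^\gamma\mu(A)+1/\gamma)$ points of $A$ have margin less than $\gamma$.
\end{lemma}
\begin{proof}
If $|t|\le\gamma$ then $\sigma'(t)\ge e^{-\gamma}/4$. A point with margin below $-\gamma$ has loss above $\gamma$.
\end{proof}

In one dimension, define the end blocks, the middle block and the smaller end uncertainty by
\[
E_K^-=\{1,\dots,K\},\qquad E_K^+=\{n-K+1,\dots,n\},
\]
\[
I_K=[n]\setminus(E_K^-\cup E_K^+),\qquad u(K)=\min\{\mu(E_K^-),\mu(E_K^+)\}.
\]
Let $\Lambda\le K\le n/8$, and consider the neurons with knots in the hull of $I_{2K}$. Lemma~\ref{lem:flat} applies with $\Delta=K/(\rho n)$ to the left-facing ones and $A=E_K^-$. It also applies to the right-facing ones and $A=E_K^+$. By \eqref{eq:rep}, every flat network therefore satisfies
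\begin{equation}\label{eq:tv}
u(K)\,V_{I_{2K}}(f)\le\rho Sn/K .
\end{equation}

\subsection{Random inputs and labels}

\begin{lemma}\label{lem:design}
Sorted i.i.d.\ inputs with density in $[p_-,p_+]$ on $[-1,1]$, where $p_->0$, are regular with $\rho=64\max\{p_+,1/p_-\}$, with probability at least $1-\delta$.
\end{lemma}
\begin{proof}
Let $F$ be the distribution function and $m=j-i\ge\Lambda$. Then $F(x_j)-F(x_i)$ is distributed as the $m$th of $n$ uniform order statistics. By binomial tail bounds, it is below $m/(64n)$ with probability at most $(e/64)^m$, and above $64m/n$ with probability at most $e^{-8m}$. The total failure probability is at most $n^2e^{-3\Lambda}\le\delta$.
\end{proof}

A \emph{window} is a block $U$ of $13$ points with alternating labels and $\len(U)\le52\rho/n$. It is \emph{$\gamma$-fitted} if all its points have margin at least $\gamma>0$. In that case two consecutive chords of $f$ have slopes of opposite signs and of size at least $2\gamma/\len(U)$, so
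\begin{equation}\label{eq:osc}
V_U(f)\ge\gamma n/(52\rho).
\end{equation}

\begin{lemma}\label{lem:windows}
There is a constant $\alpha\in(0,1)$ such that, with probability at least $1-\delta/2$, every block $J$ with $n_J\ge C\Lambda$ contains at least $\alpha n_J$ disjoint windows.
\end{lemma}
\begin{proof}
The block contains at least $n_J/26$ disjoint groups of $13$ consecutive points. Their lengths sum to at most $\rho n_J/n$, so at least $n_J/52$ of them have length at most $52\rho/n$. These groups alternate independently, each with probability at least $p=\sigma(-B_0)^{13}$. Put $\alpha=p/104$. By Chernoff's bound, fewer than $\alpha n_J$ of them alternate with probability at most $e^{-pn_J/416}\le e^{-3\Lambda}$. There are at most $n^2$ blocks.
\end{proof}

\section{A Fast-Rate Inequality without an Output Bound}\label{app:fast}

\begin{lemma}\label{lem:fast}
Write $g=f-f_0$, where $f$ ranges over all functions with $\TV(f)<\infty$.
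\begin{enumerate}[label=(\alph*),leftmargin=*]
\item There is $m_0=\lceil C\Lambda\rceil$ such that, with probability at least $1-\delta/2$, for all $f$ and all blocks $I$ with $n_I\ge m_0$,
\[
n_I\big(\ER_I(f)-2\hER_I(f)\big)\le C\Big(W_I(g)^{2/5}n_I^{1/5}+\Lambda+\Lambda^2V_I(g)/n\Big).
\]
\item Take any real inputs, with ties allowed, a fixed block $I$ and $t>0$. Suppose $\|f_0\|_\infty\le B$. With probability at least $1-e^{-t}$, for all $f$ with $\|f\|_\infty\le B$,
\[
n_I\big(\ER_I(f)-2\hER_I(f)\big)\le C_B\Big(W_I(g)^{2/5}n_I^{1/5}+1+t\Big).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $g_i=g(x_i)$, $V_J=V_J(g)$ and $W_J=W_J(g)$. By \eqref{eq:basic}, the left side is $2X_I$, where
\[
X_J=\sum_{i\in J}\Big(\xi_ig_i-\tfrac12D_i(f)\Big).
\]
In case (b), all constants below depend only on $B$.

\emph{Step 1: the noise event.} For $J=\{p,\dots,q\}$, let $v_J$ be the unit vector proportional to the centered inputs of $J$, or zero if these inputs coincide. Define
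\[
Z_J=\max\Big\{n_J^{-1/2}\max_{l\in J}\Big|\sum_{i=p}^l\xi_i\Big|,\ |\langle\xi,v_J\rangle|\Big\}.
\]
Hoeffding's inequality and its maximal form give $\P(Z_J\ge s)\le4e^{-2s^2}$, so $\E e^{Z_J^2}\le5$.

A \emph{tree partition} of $I$ is obtained by repeatedly splitting a block into its first $\lceil n_J/2\rceil$ indices and the rest. There are at most $4^L$ tree partitions with $L$ parts. Within each of them the $Z_J$ are independent. By Markov's inequality, outside an event of probability $e^{-t}\sum_{L\ge1}(20e^{-4})^L\le e^{-t}$,
\begin{equation}\label{eq:noise}
\sum_JZ_J^2\le4L+t\qquad\text{for every tree partition of $I$, with $L$ its number of parts.}
\end{equation}
In case (a), take $t=3\Lambda$ and a union bound over all $I$. The trivial partitions then give $Z_J^2\le7\Lambda$ for every block $J$.

\emph{Step 2: one block.} We claim that
\begin{equation}\label{eq:block}
X_J\le CZ_J^2+CZ_J\sqrt{n_J}\,W_J
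\end{equation}
for all $J$ in case (b), and for $n_J\ge m_0$ in case (a).

Let $\pi$ be an affine function agreeing with $g$ at $x_p$ and $x_q$. On the hull, $g-\pi$ is $V_J$-Lipschitz and vanishes at the ends. So its supremum norm and its total variation are at most $W_J$. Summation by parts gives $|\sum_J\xi_i(g-\pi)(x_i)|\le Z_J\sqrt{n_J}W_J$. The vector $(\pi(x_i))_{i\in J}$ lies in the span of the constant vector and $v_J$, so $|\sum_J\xi_i\pi(x_i)|\le\sqrt2Z_J(\sum_J\pi(x_i)^2)^{1/2}$. Together these give
\begin{equation}\label{eq:lin}
\Big|\sum_J\xi_ig_i\Big|\le3Z_J\Big(\Big(\sum_Jg_i^2\Big)^{1/2}+\sqrt{n_J}\,W_J\Big).
\end{equation}
In case (b) we have $D_i(f)\ge\sigma'(B)g_i^2/2$, and completing the square proves \eqref{eq:block}.

In case (a), let $A$ be the maximum of $|g|$ on the hull. If $A\le8W_J$, then \eqref{eq:lin} already gives \eqref{eq:block}. Suppose $A>8W_J$. Then $|\pi|$ attains a maximum of at least $7A/8$ at an end of the hull. Within distance $\len(J)/4$ of that end we have $|\pi|\ge7A/16$, and hence $|g|\ge A/4$. By regularity, this region contains at least $\lfloor(n_J-1)/(4\rho^2)\rfloor+1\ge n_J/(8\rho^2)$ inputs, provided $m_0/\Lambda$ is large. By \eqref{eq:huber},
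\begin{equation}\label{eq:curv}
\tfrac12\sum_JD_i(f)\ge\kappa\,n_J\min\{A^2,A\},\qquad\kappa=\kappa_0/(256\rho^2).
\end{equation}
Therefore $X_J\le4Z_J\sqrt{n_J}A-\kappa n_J\min\{A^2,A\}$. If $A\le1$, this is at most $4Z_J^2/\kappa$. If $A>1$, it is nonpositive once $\kappa\sqrt{m_0}\ge4\sqrt{7\Lambda}$. This proves \eqref{eq:block}.

\emph{Step 3: choosing the partition.} Put $m_0=1$ in case (b). Starting from $I$, split a block $J$ whenever $n_J\ge2m_0$ and $n_JW_J^2>1$. Blocks at depth $l$ are disjoint, so Cauchy--Schwarz gives $\sum_JW_J^{1/2}\le W_I^{1/2}$ over them. A block that is split at depth $l$ has $2\le n_J\le\lceil2^{-l}n_I\rceil$, hence $n_J\le2^{1-l}n_I$. It also has $W_J^{1/2}>n_J^{-1/4}$. The final number of parts is thus
\[
L\le1+\sum_{l\ge0}\min\big\{2^l,\ W_I^{1/2}(2^{1-l}n_I)^{1/4}\big\}\le1+CW_I^{2/5}n_I^{1/5}.
\]
Every part has at least $m_0$ points, so we may sum \eqref{eq:block} over the parts. If $n_JW_J^2\le1$, the second term of \eqref{eq:block} is at most $C(1+Z_J^2)$. In case (b) this covers every part, because singletons have $W_J=0$. In case (a), each other part has $m_0\le n_J<2m_0$, so $Z_J\sqrt{n_J}\le C\Lambda$ and $\len(J)\le C\Lambda/n$. The second terms of these parts total at most $C\Lambda^2V_I/n$. Now apply \eqref{eq:noise}.
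\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:same}]
The hypotheses include $\|f_\theta\|_\infty,\|f_0\|_\infty\le B$, $\TV(f_0)\le V$ and $\hER_I(f_\theta)\le0$. The first step of \cite[Appendix H]{QW} shows that they imply $V_I(f_\theta)\le V$, outside an event of probability $\delta/2$. Then $W_I(f_\theta-f_0)\le4x_{\max}V$. Apply Lemma~\ref{lem:fast}(b) conditionally on the inputs, with $t=\log(2/\delta)$.
\end{proof}

\section{Structure of Stationary Points}

Stationarity means that for some activation choice and all $j$,
\begin{equation}\label{eq:stat}
\sum_ir_i=0,\qquad\sum_ir_i\phi(w_jx_i+b_j)=0,\qquad a_j\sum_ir_is_{ij}(1,x_i)=0 .
\end{equation}
Write $z_i=y_if(x_i)$ for the margins. Then $r_i=-y_i\sigma(-z_i)\ne0$ and $-r_if(x_i)=|r_i|z_i$.

\begin{lemma}\label{lem:mass}
A stationary point satisfies $\cL(f)\le\log2$ and $\mu([n])\ge1/(16n\log n)$.
\end{lemma}
\begin{proof}
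The first two equations of \eqref{eq:stat} give $\sum_ir_if(x_i)=0$. So the convex function $s\mapsto\cL(sf)$ is minimized at $s=1$, and $\cL(f)\le\cL(0)=\log2$.

The same identity reads $\sum_iz_i\sigma(-z_i)=0$. If some $|z_i|\le1$, then $n\mu([n])\ge\sigma'(1)$ and we are done. Otherwise some $z_i<-1$, and its term is below $-1/2$. For $z\ge0$ we have $\sigma(-z)\le2\sigma'(z)$ and $\sigma(-z)\le e^{-z}$. Splitting the positive margins at $2\log n$ gives
\[
\frac12\le\sum_{z_i>0}z_i\sigma(-z_i)\le4n\mu([n])\log n+\frac{2\log n}n .
\]
The last term is at most $1/4$ because $n$ is large.
\end{proof}

\begin{lemma}[Both orientations are needed]\label{lem:both}
Let $\theta$ be stationary and let $U$ be a $1$-fitted window. The right-facing neurons with knots in the hull of $U$ satisfy $\sum|\zeta_j|\ge1/\len(U)\ge n/(52\rho)$. The same holds for the left-facing ones.
\end{lemma}
\begin{proof}
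We only consider neurons with $\zeta_j\ne0$. Put $e_{ij}=s_{ij}$ if $j$ is right-facing and $e_{ij}=1-s_{ij}$ if $j$ is left-facing. In both cases $e_{ij}=1$ for $x_i>t_j$ and $e_{ij}=0$ for $x_i<t_j$. By \eqref{eq:stat}, the vector $\sum_ir_ie_{ij}(1,x_i)$ is zero for right-facing $j$ and equals $\sum_ir_i(1,x_i)$ for left-facing $j$. Hence
\begin{equation}\label{eq:same}
\sum_ir_i(e_{ij}-e_{ij'})(1,x_i)=0\qquad\text{if $j$ and $j'$ have the same orientation.}
\end{equation}

\emph{Claim.} Let neurons $p,q$ have the same orientation and knots $t_p<t_q$ in the hull of $U$, with an input strictly between them. Then the neurons of the opposite orientation with knots in $(t_p,t_q)$ satisfy $\sum|\zeta_j|\ge1/\len(U)$.

To prove it, put $\omega_i=e_{ip}-e_{iq}\in[0,1]$. These weights vanish outside $[t_p,t_q]$ and equal one on $(t_p,t_q)$, so $T=\sum_i\omega_i|r_i|>0$. By \eqref{eq:same}, the functional $Q(h)=\sum_i\omega_ir_ih(x_i)$ annihilates affine functions. Let $Q_j=Q(\phi(\cdot-t_j))$.

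If $t_j\notin(t_p,t_q)$, then $\phi(\cdot-t_j)$ is affine on $[t_p,t_q]$, so $Q_j=0$. If $t_j\in(t_p,t_q)$, then for every $i$,
\[
\omega_i\,\phi(x_i-t_j)=(e_{ij}-e_{iq})(x_i-t_j).
\]
So \eqref{eq:same} gives $Q_j=0$ when $j$ has the orientation of $q$. Let $\mathcal N$ be the set of remaining neurons, which is the set in the claim. Each $j\in\mathcal N$ has $|Q_j|\le T\len(U)$. All margins in $U$ are at least one, so by \eqref{eq:rep},
\[
T\le\sum_i\omega_i|r_i|z_i=-Q(f)=-\sum_{j\in\mathcal N}\zeta_jQ_j\le T\len(U)\sum_{j\in\mathcal N}|\zeta_j| .
\]
This proves the claim.

Let $\tilde x_0<\dots<\tilde x_{12}$ be the inputs of $U$. The signs of $f$ alternate along them, so each of the six intervals $(\tilde x_{2l},\tilde x_{2l+2})$ contains a knot. Choose one knot in each of the first three. Two of these have the same orientation, and an input separates them. By the claim, both orientations occur in $(\tilde x_0,\tilde x_6)$. Likewise both occur in $(\tilde x_6,\tilde x_{12})$. So each orientation has two knots separated by $\tilde x_6$. Applying the claim to these two pairs proves the lemma.
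\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

We work on the events of Lemmas~\ref{lem:windows} and~\ref{lem:fast}(a), which hold together with probability at least $1-\delta$. The rest of the proof is deterministic. Since $c_0$ is small, $N\ge\tau n/64$ and $N/\Lambda$ exceeds any required constant. Put $\epsilon=\alpha\tau/320$, so that $5\epsilon n\le\alpha N$. Let $\theta$ be flat with $\cL(f)\le1$.

\subsection{Uncertain ends imply (G)}
Suppose that
\begin{equation}\label{eq:unc}
u(16N)>\epsilon e^{-1/\epsilon}.
\end{equation}
Then \eqref{eq:tv} gives $V_{I_{32N}}(f)\le CS$. Since $I^\tau\subset I_{32N}$, every block $I\subset I^\tau$ has $V_I(f-f_0)\le CS$ and $W_I(f-f_0)\le CS$. Lemma~\ref{lem:fast}(a) now gives \eqref{eq:G}, because $\Lambda^2S/n\le\Lambda$.

\subsection{Amplifying confidence}

\begin{lemma}\label{lem:amp}
Let $K\in\{N,4N\}$ and $\gamma\ge1/\epsilon$, and suppose $u(4K)\le\epsilon e^{-\gamma}$. Then $I_{2K}$ contains at least $\alpha N$ disjoint $\gamma$-fitted windows, and
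\[
V_{I_{2K}}(f)\ge c\gamma n^2,\qquad u(K)\le\frac{C_1S}{\gamma n^2}.
\]
\end{lemma}
\begin{proof}
By symmetry assume $\mu(E_{4K}^-)\le\epsilon e^{-\gamma}$. By Lemma~\ref{lem:count}, at most $5\epsilon n\le\alpha K$ points of $E_{4K}^-$ have margin below $\gamma$. The block $\{2K+1,\dots,4K\}\subset I_{2K}$ contains at least $2\alpha K$ disjoint windows, so at least $\alpha K$ of them are $\gamma$-fitted. Summing \eqref{eq:osc} over them gives the first bound. The second follows from \eqref{eq:tv}.
\end{proof}

Suppose now that \eqref{eq:unc} fails. Lemma~\ref{lem:amp} with $K=4N$ and $\gamma=1/\epsilon$ gives
\[
u(4N)\le\epsilon e^{-\gamma'},\qquad\gamma'=\log\frac{n^2}{C_1S}.
\]
For small $c_0$ we have $\gamma'\ge\log n\ge1/\epsilon$. A second application, with $K=N$ and $\gamma=\gamma'$, gives
\begin{equation}\label{eq:certain}
V_{I_{2N}}(f)\ge cn^2\log n,\qquad u(N)\le\frac{C_1S}{n^2\log n}=C_1e^{-\gamma_n}.
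\end{equation}
Apply Lemma~\ref{lem:count} to the end block attaining $u(N)$, with $\gamma=\gamma_n-C_2$. The number of its points with margin below $\gamma$ is at most $n(4C_1e^{-C_2}+1/\gamma)$. Since $\gamma_n\ge\log n$, this is at most $N/100$ for large $C_2$ and $n$. This is the margin statement of (M).

At each of the other points of that block, $|f-f_0|\ge\frac12\log n$. So \eqref{eq:huber} gives $\ER(f)\ge c\log n$. Moreover, $\|\theta\|_2^2\ge2\sum_j|\zeta_j|\ge cn^2\log n$ by \eqref{eq:certain}.

\subsection{Excluding stationarity}
Suppose that \eqref{eq:unc} fails and that $\theta$ is stationary. By Lemma~\ref{lem:amp} there are at least $\alpha N$ disjoint $1$-fitted windows. Divide them from left to right into three groups of at least $\alpha N/4$ windows each. Let $i^*$ be a median of the indices in the middle group. By regularity, $x_{i^*}$ is at distance at least $c$ from every window of the two outer groups.

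By Lemma~\ref{lem:both}, the right-facing neurons with knots in the first group have $\sum|\zeta_j|\ge cn^2$. Lemma~\ref{lem:flat} then gives $\mu(\{i\ge i^*\})\le CS/n^2$. In the same way, the left-facing neurons of the third group give $\mu(\{i\le i^*\})\le CS/n^2$. With Lemma~\ref{lem:mass},
\[
\frac1{16n\log n}\le\mu([n])\le\frac{CS}{n^2}.
\]
This contradicts $S\log n\le c_0n$ for small $c_0$. Thus (M) holds whenever \eqref{eq:unc} fails, and the theorem is proved. We have also shown that \emph{every flat stationary point satisfies \eqref{eq:unc}}. \qed

\subsection{Two extensions}

\begin{remark}[Fresh inputs]\label{rem:test}
Under \eqref{eq:unc}, and so in every case of Corollary~\ref{cor:main}, the average of $D(f_0(x),f(x))$ over the hull of a block $I$ as in (G) is at most $C(\ER_I(f)+\Lambda/n_I)$. To see this, cover the hull by the hulls of blocks $J$ with $m_0\le n_J\le2m_0$, where consecutive blocks share one endpoint. By \eqref{eq:huber} and the two cases leading to \eqref{eq:curv}, on the hull of $J$ we have
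\[
D(f_0(x),f(x))\le8W_J(f-f_0)+\frac C{n_J}\sum_{i\in J}D_i(f).
\]
Multiply by $\len(J)\le\rho n_J/n$ and sum over $J$. The integral is at most $C(n_I\ER_I(f)/n+\Lambda^2S/n^2)$, and $\len(I)\ge cn_I/n$.
\end{remark}

\begin{remark}[Networks near a stable minimum]\label{rem:near}
Let $f^*$ be a flat stationary network. Let $f$ be flat with $\cL(f)\le1$ and $\max_i|f(x_i)-f^*(x_i)|\le\frac12\log n$. Then $f$ satisfies (G). Indeed, \eqref{eq:unc} with $\tau/32$ in place of $\tau$ gives $u(N)\ge c$ for $f^*$. Since $\sigma'(a+s)\ge\sigma'(a)e^{-|s|}$, we get $u(N)\ge cn^{-1/2}$ for $f$. This is incompatible with \eqref{eq:certain}, so $f$ satisfies \eqref{eq:unc}.
\end{remark}

\section{Proof of Theorem~\ref{thm:global}}\label{app:global}

We use the events of Appendix~\ref{app:main}, with $\tau=1/4$. Let $\theta$ be flat and stationary, so that \eqref{eq:unc} holds.

\emph{Step 1: no window is $1$-fitted.} Suppose one is. By symmetry, assume that it starts at an index at most $n/2$. Its distance from $E_{16N}^+$ is then at least $1/(4\rho)$. Lemmas~\ref{lem:both} and~\ref{lem:flat} give $S\ge cn\mu(E_{16N}^+)\ge cn$, which contradicts $S\le c_0n$.

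\emph{Step 2: a confident end has large loss.} Put $C_3=4B_0+2$ and $\gamma_*=16C_3/\alpha$. Call $K$ \emph{bad} if
\[
u(K)<\frac{\alpha e^{-\gamma_*}K}{8n}.
\]
Let $K\ge C\Lambda$ be bad, and consider the end block attaining $u(K)$. By Lemma~\ref{lem:count}, fewer than $\alpha K/2$ of its points have $|f(x_i)|\le\gamma_*$. It contains at least $\alpha K$ disjoint windows, and by Step 1 each has a point of margin below one. So at least $\alpha K/2$ of its points have margin below $-\gamma_*$. The total loss on this block is at least $\alpha\gamma_*K/2=8C_3K$.

\emph{Step 3: the boundary layer.} Let $K_0=\lceil(Sn\Lambda^2)^{1/3}\rceil$ and $K_l=2^lK_0$. Assumption~\ref{ass} gives $c_0^{-1/3}\Lambda\le K_0\le n/8$. Let $l_1$ be the largest $l$ with $K_l\le n/8$. Let $l_*\in\{0,\dots,l_1+1\}$ be the smallest index such that no $K_l$ with $l_*\le l\le l_1$ is bad.

Put $O=[n]\setminus I_{2K_{l_*}}$ if $l_*\le l_1$, and $O=[n]$ otherwise. In both cases $|O|\le8K_{l_*}$. Define
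\[
Y_i=D_i(\bar f)-2\big(\ell_i(f)-\ell_i(f_0)\big).
\]
Since $D_i(\bar f)\le2B_0$ and $\ell_i(f_0)\le B_0+1$,
\[
\sum_{i\in O}Y_i\le8C_3K_{l_*}-2\sum_{i\in O}\ell_i(f).
\]
If $l_*=0$, this is at most $8C_3K_0$. If $l_*\ge1$, then $K_{l_*}/2$ is bad, and Step 2 shows that it is nonpositive.

\emph{Step 4: the remaining points.} If $l_*\le l_1$, partition $[n]\setminus O$ into $I_{2K_{l_1}}$ and the two blocks of $I_{2K_l}\setminus I_{2K_{l+1}}$ for each $l_*\le l<l_1$. A part $J$ at scale $K=K_l$ has between $2K$ and $16K$ points. As $K$ is not bad, \eqref{eq:tv} gives $V_J(f-f_0)\le CSn^2/K^2$, and so $W_J(f-f_0)\le CSn/K$. Clipping does not increase $D_i$. Hence Lemma~\ref{lem:fast}(a) gives
\[
\sum_{i\notin O}Y_i\le C\sum_{l=0}^{l_1}\left(\frac{(Sn)^{2/5}}{K_l^{1/5}}+\Lambda+\frac{\Lambda^2Sn}{K_l^2}\right)\le CK_0 .
\]
Here we used $K_0^3\ge Sn\Lambda^2$ and $\Lambda(l_1+1)\le C\Lambda(n/\Lambda)^{1/3}\le CK_0$. Add Step 3 and divide by $n$. \qed

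\section{Proofs of Theorems~\ref{thm:neg} and~\ref{thm:minimax}}\label{app:neg}

\begin{proof}[Proof of Theorem~\ref{thm:neg}]
(a) Let $\gamma=\gamma_n+A$ for a constant $A$. Let $f$ equal $\gamma y_i$ near $x_i$, and change value linearly on the middle third of each gap. This takes $b_0=\gamma y_1$ and at most $2n$ neurons with $|a_j|=w_j\le C\sqrt{n\gamma}$ and $|b_j|\le w_j$. No knot is an input. We have $\|\theta\|_2^2\le Cn^2\gamma$ and $\|\nabla_i\|^2\le Cn^2\gamma$. Both $|r_i|$ and $\sigma'(f(x_i))$ are at most $e^{-\gamma}$, so
\[
\lambda_{\max}(\nabla^2\cL)\le Cn^2\gamma e^{-\gamma}\le C(3+A)e^{-A}S .
\]
For large $A$ this is at most $S/2\le2/\eta$. Also $\ell_i(f)<\ell_i(f_0)$ for all $i$, because $\gamma>B_0$. The bounds on $\ER_I$ follow from \eqref{eq:huber}.

(b) Scan the sample from the left, and close a block as soon as it contains two label changes. Attach any leftover points to the last block. Each block contains three points with alternating labels, so no nonzero affine function has nonnegative margins on all of it. The loss on the block is therefore coercive over affine functions and has a minimizer.

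Take a network that equals this minimizer on each block, with $w_j=1$ and with all knots strictly between blocks or to the left of $-1$. Every nearby parameter also gives a function that is affine on each block. So this network is a smooth local minimum.

The block sizes are those of a renewal process with mean $5$, in which size $3$ has probability $1/4$. By the law of large numbers, at least $n/21$ blocks are alternating triples, with probability tending to one. The average loss is at most $\log2$ on every block. On a triple, a constant function already achieves $\log3-\frac23\log2<\log2$. Thus $\hER(f)\le-c$. On a triple, the first-order condition makes the mean of $\sigma(f(x_i))$ equal to $1/3$ or $2/3$. So one of its points has $|f(x_i)|\ge\log2$, and \eqref{eq:huber} gives $\ER(f)\ge c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
Let $m=\lceil(S^2n)^{1/5}\rceil$, and take $m$ disjoint blocks of $q=\lfloor n_{I^\tau}/m\rfloor$ points in $I^\tau$. The assumptions give $q\ge c(n\Lambda/c_0)^{2/5}\ge cc_0^{-2/5}\Lambda$, so regularity applies to each third of a block.

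Let $T_l$ be the symmetric tent of height $h=c_1\sqrt{m/n}$ on the hull of block $l$, extended by zero. The hull has length at least $c/m$, so $\TV(T_l)\le Chm$. Also $T_l(x_i)\ge ch$ on the middle third of the indices of the block. For $\omega\in\{-1,1\}^m$ put $f_\omega=\sum_l\omega_lT_l$. Then $\TV(f_\omega)\le Chm^2\le Cc_1S$, so $f_\omega\in\mathrm{BV}^{(1)}(B_0,C_0S)$ for small $c_1\le1$.

Flipping $\omega_l$ changes the law of the labels by at most $qh^2/2\le1/2$ in Kullback--Leibler divergence, by \eqref{eq:huber}. By Pinsker's inequality, the change in total variation is at most $1/2$. For any predicted values, the sums $\sum D_i$ over block $l$ under the two signs add up to at least $cqh^2$, again by \eqref{eq:huber}. So for uniformly random $\omega$, every estimator has expected sum at least $cqh^2$ on each block. Summing over the blocks gives an average excess risk of at least $ch^2\ge cS^{2/5}n^{-4/5}$.
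\end{proof}

\section{Proof of Theorem~\ref{thm:multi}}\label{app:multi}

We use two known results. First, every function in $\cV(1)$ is uniformly within $Cm^{-\beta}$ of one of the sums defining $\cV(1)$ that has $m$ terms \cite[Theorem 3]{Siegel}. Rounding the $O(m)$ parameters of that sum bounds the covering numbers:
\begin{equation}\label{eq:entropy}
\log N(\epsilon,\cV(V),\|\cdot\|_\infty)\le C(V/\epsilon)^{1/\beta}\log(2V/\epsilon),\qquad0<\epsilon\le V .
\end{equation}
Second, if $F$ lies in the $L^2$ Sobolev space $H^{(d+3)/2}(\R^d)$, its restriction to the unit ball lies in $\cV(C\|F\|_{H^{(d+3)/2}})$ \cite[Theorem 1]{MSX}.

Put $B_0=2V_0$, which bounds $\|f_0\|_\infty$. We identify a region with the set of indices of the inputs in it, and write ``w.h.p.'' for ``with probability tending to one''.

\subsection{Proof of part (a)}

\emph{Step 1: uncertainty bounds the variation.} For $0<R_1<R_2\le1$ put $\Delta=(R_2-R_1)/4$. Let $\cA(R_1,R_2)$ be the finite family of balls of radius $\Delta$ centered at $(R_2-\Delta)v'$, where $v'$ runs through a fixed $\Delta$-net of the unit sphere. These balls lie in $\{\|x\|\le R_2\}$. For each unit vector $v$, one of them lies in $\{v\cdot x\ge R_1+\Delta\}$.

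A neuron $\zeta\phi(v\cdot x-t)$ with $|t|\ge R_1$ is affine on $\{\|x\|\le R_1\}$. Every other neuron satisfies the condition of Lemma~\ref{lem:flat} on one of the balls. So on $\{\|x\|\le R_1\}$, every flat network satisfies
\begin{equation}\label{eq:var}
f\in\text{affine}+\cV\Big(C\big/\min_{A\in\cA(R_1,R_2)}\mu(A)\Big).
\end{equation}
Put $R'=(1+R)/2$, $\cA=\cA(R,R')$ and $\cA'=\cA(R',1)$. W.h.p., each ball of these two families contains at least $c_2n$ inputs. Let $p=\sigma(-B_0)$ and $\epsilon=pc_2/10$.

\emph{Step 2: the confident case.} Let $V_n=c_3(n/\log n)^\beta$. We claim that, w.h.p., no function in $\text{affine}+\cV(V_n)$ has margin at least one on all but $5\epsilon n$ points of a ball $A\in\cA$.

Condition on the inputs, and replace the nonaffine part by an element of a fixed $\frac12$-net of $\cV(V_n)$. This keeps the correct sign at points of margin at least one. For each net element, varying the affine part produces at most $(n+1)^{d+1}$ classifications of the sample, by Sauer's lemma. A fixed classification errs at each point independently with probability at least $p$. So it makes at most $5\epsilon n$ errors on $A$ with probability at most $e^{-pc_2n/8}$. By \eqref{eq:entropy}, the net has at most $\exp(Cc_3^{1/\beta}n)$ elements. A union bound proves the claim for small $c_3$.

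Suppose $\mu(A)\le\epsilon e^{-1/\epsilon}$ for some $A\in\cA$. By Lemma~\ref{lem:count} with $\gamma=1/\epsilon$, all but $5\epsilon n$ points of $A$ have margin at least one. Since $A\subset\{\|x\|\le R'\}$, the claim and \eqref{eq:var} force $\mu(A')\le C/V_n$ for some $A'\in\cA'$. Apply Lemma~\ref{lem:count} to $A'$ with $\gamma=\log V_n-C_4$. For large $C_4$ and $n$, at most $c_2n/100$ of its points have margin below $\gamma$. This is the second alternative.

\emph{Step 3: the uncertain case.} Otherwise, \eqref{eq:var} shows that on $\{\|x\|\le R\}$ we have $g=f-f_0=\pi+h$, with $\pi$ affine and $h\in\cV(C)$. Let $\|\pi\|$ be the norm of the coefficient vector of $\pi$. W.h.p., for all affine $\pi$,
\[
\sum_I|\pi(x_i)|\ge cn\|\pi\|,\qquad\Big|\sum_I\xi_i\pi(x_i)\Big|\le n^{2/3}\|\pi\| .
\]
The first bound holds because $\frac1n\sum_I(x_i,1)(x_i,1)^T$ converges to a positive definite matrix and $|\pi(x_i)|\le\sqrt2\|\pi\|$. The second follows from Chebyshev's inequality. Since $D_i(f)\ge\kappa_0(|g(x_i)|-1)$ and $\|h\|_\infty\le C$, they imply $\sum_I\xi_ig(x_i)\le\frac12\sum_ID_i(f)$ whenever $\|\pi\|$ exceeds a constant $C_5$.

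The functions $\pi+h$ with $\|\pi\|\le C_5$ and $h\in\cV(C)$ form a uniformly bounded class containing zero. By \eqref{eq:entropy}, its entropy at scale $t\le1$ is at most $Ct^{-1/\beta}\log(2/t)$. Put $\|g\|_n^2=\frac1n\sum_Ig(x_i)^2$, and note that $1/(2\beta)<1$. For each $s\in[1/n,C]$, the tail form of Dudley's inequality \cite[Theorem 8.1.6]{Ver} gives, with probability at least $1-2/n$,
\[
\sup_{\|g\|_n\le s}\frac1n\sum_I\xi_ig(x_i)\le C\sqrt{\frac{\log n}n}\;s^{1-1/(2\beta)} .
\]
Take a union bound over the $O(\log n)$ dyadic values of $s$. On this bounded class, $\frac1n\sum_ID_i(f)\ge c\|g\|_n^2$ by \eqref{eq:huber}. So Young's inequality gives, w.h.p.\ and uniformly over the class,
\[
\frac1n\sum_I\xi_ig(x_i)\le\frac1{2n}\sum_ID_i(f)+C\left(\frac{\log n}n\right)^{\frac{2\beta}{2\beta+1}}.
\]
We have $\frac{2\beta}{2\beta+1}=\frac{d+3}{2d+3}$, and $n_I\ge cn$ w.h.p. The first alternative follows from \eqref{eq:basic}. \qed

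\subsection{Proof of part (b)}
Let $h=(n\log^2n)^{-1/d}$. Call an input \emph{isolated} if no other input is within distance $2h$. A given input fails to be isolated with probability at most $n(2h)^d=2^d/\log^2n$. By Markov's inequality, w.h.p.\ at most $n/\log^{3/2}n$ inputs are not isolated.

Fix a smooth $\chi:\R^d\to[0,1]$, supported in the unit ball, with $\chi(0)=1$. Put
\[
F(x)=-1+2\sum_{i\text{ isolated},\ y_i=1}\chi\big((x-x_i)/h\big).
\]
The bumps have disjoint supports, and each support contains one input. So $|F|\le1$, $|F(x_i)|=1$ for all $i$, and $F(x_i)=y_i$ for isolated $i$. Since $nh^d\le1$, we have $\|F+1\|_{H^s}\le C_sh^{-s}$ for integer $s\ge0$, and by interpolation for all $s\ge0$. The embedding above gives $F+1\in\cV(V)$ with $V=C(n\log^2n)^\beta$.

Choose a finite network $\widetilde F$ with output bias $-1$, with $\sum|\zeta_j|\le V$, and uniformly within $1/\log n$ of $F$. By a small perturbation of the offsets, we may assume that no preactivation vanishes at an input. Let $\gamma=\beta\log n+(2\beta+2)\log\log n$, and represent $f=\gamma\widetilde F$ with $|a_j|=\|w_j\|$. Then
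\[
\sup_{\|x\|\le1}|f(x)|\le\gamma+C,\qquad|f(x_i)|\ge\gamma-C,\qquad\|\nabla_i\|^2\le C\gamma V .
\]
Isolated points are classified correctly, so $\cL(f)\le Ce^{-\gamma}+C\gamma/\log^{3/2}n\to0$. Using $|r_i|\le\ell_i(f)$ and the Hessian formula in Lemma~\ref{lem:defs},
\[
\lambda_{\max}(\nabla^2\cL)\le Ce^{-\gamma}\gamma V+\sqrt2\,\cL(f)\to0 .
\]
Hence $\theta\in\cF(\eta,\cD)$ for large $n$. Finally, $|f(x_i)|\ge\gamma-C$ and \eqref{eq:huber} give $\ER_I(f)\ge c\log n$. \qed

\end{document}
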